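# Emergent Local Dependence in Sparse Exponential-Family Random Graph Models of Finite Range

Claude

*Autonomous unpublished manuscript*

**Summary.** Schweinberger and Handcock (2015) obtained well-behaved random graph models by supplying the neighborhoods that conventional exponential-family models appear to lack. We show that sparse conventional models create neighborhoods of their own. We consider any sequence of distributions on undirected graphs which has uniformly integrable degrees and for which the counts of balls of a fixed radius $r$ are sufficient. The parameters may depend on the number of nodes in any way. Every such random graph is locally a branching process of edge-disjoint neighborhoods. Either a positive density of edges freezes along a subsequence, becoming conditionally certain given the rest of the graph, or almost all nodes belong only to neighborhoods with diameter at most $r$ and no cycle longer than $2r+1$. For bounded degrees we characterise the deterministic local limits of unfrozen models. Again for bounded degrees, we construct offsets under which clustering persists. With these offsets, any identifiable local statistics yield asymptotically normal maximum likelihood estimators and posteriors at almost every parameter value, from one graph and without observed neighborhoods.

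**Keywords:** exponential families, local dependence, local weak convergence, sparse networks, transitivity

## 1. Introduction

Large social networks tend to be sparse and clustered: a typical node has few contacts, and these are often in contact with each other. Exponential-family random graph models (ERGMs) describe such data through counts of local configurations (Frank and Strauss, 1986; Snijders et al., 2006). Many specifications behave badly when the number of nodes $n$ is large (Handcock, 2003; Schweinberger, 2011).

Schweinberger and Handcock (2015) traced the trouble to the absence of neighborhoods. They partitioned the nodes, confined dependence to the parts, and proved a Central Limit Theorem. Their remedy raises two questions. Is some form of local dependence forced on a sparse model, or could other statistics and parameters produce something different? And must neighborhoods be supplied, as data or as latent variables, for inference from one graph to be possible?

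We address both questions for models of finite range $r$, whose statistics look no further than distance $r$ from a node. Section 2 assumes uniformly integrable degrees and answers the first question.

- Every such model is locally a branching process of neighborhoods which can be read off the graph (Theorem 1).
- Unless the model freezes, almost all nodes belong only to neighborhoods of diameter at most $r$, and cycles of any fixed length above $2r+1$ have vanishing density (Theorem 2). In particular, a sparse model with degree, triangle and edgewise shared partner terms can give a positive density of edges two shared partners only by freezing.
- For bounded degrees, a necessary and sufficient condition describes the deterministic local limits of unfrozen models (Theorem 3).

Sections 3 and 4 answer the second question under a bound on the degrees. We construct offsets that produce neighborhoods up to any prescribed size. For arbitrary identifiable local statistics, we then establish the classical large-sample theory at almost every parameter value (Theorem 4). Proofs are in Appendix A.

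The dependence found here is a relative of the one defined by Schweinberger and Handcock, with two differences. Our neighborhoods partition the edges and may share nodes. Their independence is asymptotic, and conditional on what is visible from the shared nodes.

*Other, related work.* Estimation with known neighborhoods was studied by Schweinberger and Stewart (2020) and Stewart (2024), and recovery of unknown ones by Schweinberger (2020). These papers assume local dependence. Likewise, Newman (2009), Miller (2009), Karrer and Newman (2010) and Bollobás et al. (2011) build tree-like arrangements of small graphs into their models. Here the arrangement is a conclusion.

Chatterjee and Diaconis (2013) developed the limit theory of dense ERGMs. The rigorous work known to us on sparse models with many triangles concerns particular statistics. Van der Hoorn et al. (2022) found cliques in regular graphs conditioned on many triangles. Chakraborty et al. (2024) tilted a sparse Bernoulli graph by the number of nodes in triangles, and obtained mostly disjoint triangles and consistent estimators.

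The closest general result is due to Bordenave and Caputo (2015), who treated graphs with a prescribed distribution of balls when these balls are trees. Our counting formula and entropy extend their colored configuration model to graphs with short cycles. Splitting a graph at local cut nodes and unfolding it are ideas from structural graph theory (Carmesin, 2022; Diestel et al., 2022). Switchings and Poisson limits for short cycles are classical (e.g., Bollobás, 1980; Wormald, 1999).

## 2. Dependence

We define the models in Section 2.1 and their neighborhoods in Section 2.2. The main results follow in Sections 2.3 and 2.4.

### 2.1. Sparse models of finite range

Graphs are simple and undirected, and $n$ runs through an infinite set of integers. The random graph $Y_n$ has nodes $1,\dots,n$ and distribution $\mathbb P_n$. The ball $B_R(y,i)$ is the subgraph of $y$ induced by the nodes within distance $R$ of $i$, rooted at $i$.

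Fix $r\ge1$. The *type* of node $i$ is the isomorphism class of $B_r(y,i)$, and $N_t(y)$ is the number of nodes of type $t$.

*Definition:* **finite range.** The distribution $\mathbb P_n$ has *range $r$* if $\mathbb P_n(y)$ is a function of the counts $N_t(y)$. □

Models with edge, star, triangle, degree and edgewise shared partner terms have range 1, including the geometrically weighted versions. Dyadwise shared partner terms have range 2. The definition allows arbitrary size-dependent parameters, non-linear functions of the statistics, constraints on them, and mixtures over a prior.

*Definition:* **sparsity.** The sequence $Y_n$ is *sparse* if

$$
\lim_{D\to\infty}\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{i=1}^n \deg(i)\,1\{\deg(i)>D\}=0.\quad\square \tag{1}
$$

Call a cycle *short* if its length is at most $2r+1$ and *long* otherwise. An edge is *closing* if it lies on a short cycle. For $r=1$, the closing edges are the transitive edges.

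*Definition:* **freezing.** A closing edge $e$ of $y$ is *$\epsilon$-frozen* if $\mathbb P_n(y-e)<\epsilon\,\mathbb P_n(y)$. The sequence is *unfrozen* if

$$
\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac1n\,\mathbb E(\text{number of }\epsilon\text{-frozen edges of }Y_n)=0, \tag{2}
$$

and *frozen* otherwise. □

Condition (2) says that the conditional log odds of a typical closing edge do not diverge to $+\infty$. It is an averaged, one-sided form of the boundedness of log odds studied by Schweinberger (2011), and it places no restriction on the other edges. In a frozen sequence there is, along a subsequence, a positive density of edges which a Gibbs update removes with probability tending to zero.

### 2.2. The neighborhoods of a graph

Relate two edges at node $i$ if they lie on a common short cycle. The classes of the resulting equivalence relation are the *sockets* of $i$. Replace every node by one vertex for each of its sockets, called a *plug*, and let that plug keep the edges of the socket. Denote the resulting graph by $y^\circ$.

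*Definition:* **neighborhoods.** The *neighborhoods* of $y$ are the connected components of $y^\circ$. A neighborhood is *small* if it has no long cycle, and *large* otherwise. □

Every short cycle of $y$ survives in $y^\circ$. Hence a neighborhood is either a single non-closing edge or a 2-connected graph whose edges are all closing. Any two vertices of a 2-connected graph lie on a cycle, so small neighborhoods have diameter at most $r$.

The ball $B_r(y,i)$ is a union of *branches*, one for each socket, which meet only at the root (see Appendix A.1). The *color* of a socket, and of its plug, is the pair $c=(\beta,\omega)$. Here $\beta$ is the isomorphism class of its rooted branch and $\omega$ is that of the union of the other branches. A type determines the colors of its sockets, and a color $c$ determines the type $t(c)$ of its node. Let $a_c$ be the number of sockets of color $c$ at a node of type $t(c)$.

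A *piece* $b$ is an isomorphism class of colored neighborhoods of finite graphs. It has $|b|$ plugs, of which $a_{b,c}$ have color $c$, and it has $\operatorname{aut}(b)$ color-preserving automorphisms. Let $M_b(y)$ count the neighborhoods of class $b$. The *inventory* $X(y)=(N(y),M(y))$ satisfies

$$
\sum_b a_{b,c}\,M_b=a_c\,N_{t(c)}\qquad\text{for all colors }c. \tag{3}
$$

### 2.3. Emergence of local dependence

*Definition:* **tree of neighborhoods.** Let $X=(N,M)$ be a non-zero, non-negative, finitely supported real solution of (3). The random rooted graph $\mathsf T(X)$ is generated as follows.

1. The root has type $t$ with probability proportional to $N_t$, and all of its sockets are free.
2. Each free socket, independently, is filled by a plug of a fresh copy of a piece. If the socket has color $c$, each plug of color $c$ in piece $b$ is chosen with probability $M_b/(a_cN_{t(c)})$.
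3. Every other plug of the copy, of color $c'$ say, becomes a node of type $t(c')$. It fills one socket of color $c'$ at that node and leaves the other sockets free.

Steps 2 and 3 are repeated indefinitely. □

Let $T_R(X)$ be the distribution of the ball of radius $R$ at the root of $\mathsf T(X)$. Let $U_R(y)$ be the empirical distribution of the balls $B_R(y,i)$. Balls are compared up to isomorphism.

**Theorem 1.** *If $Y_n$ is sparse and has range $r$, then for every $R$,*

$$
\big\|U_R(Y_n)-T_R(X(Y_n))\big\|_{\mathrm{TV}}\xrightarrow{\mathrm p}0.\quad\square
$$

Theorem 1 allows neighborhoods of any size. The next theorem shows that large ones require freezing. Let $Z_L(y)$ be the number of nodes which have a plug in a large neighborhood or lie on a long cycle of length at most $L$.

**Theorem 2.** *Let $Y_n$ have range $r$, and fix $L$.*

*(a) If $Y_n$ is sparse and unfrozen, then $\mathbb E\,Z_L(Y_n)=o(n)$.*

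*(b) Suppose that all degrees are at most $\Delta$ and that $\mathbb P_n(y)\le\Lambda\,\mathbb P_n(y-e)$ for every graph $y$ and closing edge $e$. Then $\mathbb E\,Z_L(Y_n)$ is bounded by a constant depending only on $r,\Delta,\Lambda$ and $L$.* □

Thus the statistics determine how large the neighborhoods of an unfrozen model can be, and no scaling of the parameters can enlarge them. The length $2r+1$ is attained by the models of Section 3. Condition (2) cannot be dropped, because the uniform distribution on disjoint unions of $m$-cliques has range 1 for every $m$.

Both ends of an edge with two shared partners lie on a 4-cycle. Together with (1), this gives the following consequence for the most common specifications.

**Corollary 1.** *Let $Y_n$ be sparse and have range 1. If the expected number of edges with at least two shared partners is not $o(n)$, then $Y_n$ is frozen.* □

Theorem 1 also restricts frozen models, because a non-closing edge of $\mathsf T(X)$ lies on no cycle. For example, no sparse model of range $r$ has a positive density of components which are cycles of length $2r+2$. A model with fixed, fully supported distributions on latent neighborhoods of size $2r+2$, and between-neighborhood edge probabilities $O(1/n)$, does have them. Latent neighborhoods therefore add something that no parametrisation of range $r$ can imitate.

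### 2.4. Characterising the limits

Fix a degree bound $\Delta$. Graphs with degrees at most $\Delta$ have finitely many types and small pieces. Let $\mathcal P_r$ be the polytope of non-negative vectors $z=((z_t),(z_b))$, indexed by these types and small pieces, which satisfy (3) and $\sum_tz_t=1$.

A distribution $\mu$ on rooted connected graphs is the *local limit* of $Y_n$ if, for every $R$, $U_R(Y_n)$ converges in probability to the distribution of the $R$-ball under $\mu$. The *support* of $\mu$ consists of the rooted graphs all of whose balls at the root have positive probability.

**Theorem 3.** *The following statements are equivalent.*

*(i) $\mu$ is the local limit of an unfrozen sequence of some finite range with degrees at most $\Delta$.*

*(ii) $\mu$ is the distribution of $\mathsf T(z)$ for some $r$ and $z\in\mathcal P_r$, and the support of $\mu$ is closed under deleting an edge that lies on a cycle.* □

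The proof shows that range $r$ in (i) gives $z\in\mathcal P_r$, and that $z\in\mathcal P_r$ in (ii) gives range $2r+1$.

## 3. Model construction and parametrisations

In Sections 3 and 4, all graphs have degrees at most $\Delta$. A *local statistic* is a function $s(y)=\sum_ts_tN_t(y)$, with $s_t=0$ for the type of an isolated node. Given a $d$-vector $s$ of local statistics and a scalar local statistic $h$, consider

$$
\mathbb P_{n,\theta}(y)=\exp\big[\langle\theta,s(y)\rangle-h(y)\log n-\psi_n(\theta)\big],\qquad\theta\in\mathbb R^d. \tag{4}
$$

Krivitsky et al. (2011) took $h$ to be the number of edges. Krivitsky and Kolaczyk (2015) argued, with support from simulations, that an edge which closes a triangle should escape this penalty. The following definition is one way of making their idea precise, although it does not cover the particular offset they proposed.

*Definition:* **proper offset.** The offset $h$ is *proper* if $h(y)$ is always an integer and

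$$
h(y)-h(y-e)\ \ge\ \begin{cases}0&\text{if }e\text{ is closing in }y,\\ 1&\text{otherwise.}\end{cases}\quad\square \tag{5}
$$

With a proper offset, model (4) satisfies the assumptions of Theorem 2(b).

For a graph $F$ with $v(F)$ nodes and $\operatorname{comp}(F)$ components, put $\operatorname{ex}(F)=h(F)-v(F)+\operatorname{comp}(F)$. By (5), adding an edge never decreases $\operatorname{ex}$, so $\operatorname{ex}\ge0$. Call $F$ *viable* if $\operatorname{ex}(F)=0$. Subgraphs of viable graphs are viable, and long cycles are not viable. The neighborhoods of a viable graph are therefore its blocks, that is, its bridges and maximal 2-connected subgraphs.

To construct proper offsets, fix $2\le m\le2r+1$. A *cell* is a set of at most $m$ nodes which induces a single edge or a 2-connected graph. Summing over the cells that are maximal under inclusion, set

$$
h_m(y)=\sum_{A\text{ maximal}}(|A|-1). \tag{6}
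$$

Thus $h_2$ is the number of edges, and $h_3$ is the number of non-transitive edges plus twice the number of triangles.

**Proposition 1.** *The offset $h_m$ is proper. Its viable graphs are those whose blocks have at most $m$ nodes.* □

**Proposition 2.** *Under (4) with a proper offset, the expected number of copies of a connected graph $F$ is of exact order $n$ if $F$ is viable and is $O(1)$ otherwise. The bounds are uniform over bounded sets of $\theta$.* □

## 4. Statistical inference

Call a type or piece *common* if it occurs in a viable graph. Let $\mathcal Q$ be the face of $\mathcal P_r$ on which all other coordinates vanish. Let $k_t$ be the number of sockets of type $t$, and put $w_t=\prod_{c:\,t(c)=t}a_c^{a_c}/a_c!$ and $s(z)=\sum_ts_tz_t$. With $0\log0=0$, define

$$
H(z)=\sum_tz_t\big[(k_t-1)\log z_t+\log w_t\big]-\sum_bz_b\big[\log(z_b\operatorname{aut}(b))+|b|-1\big] \tag{7}
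$$

and $\phi(\theta)=\max_{z\in\mathcal Q}\,[H(z)+\langle\theta,s(z)\rangle]$.

**Theorem 4.** *Consider (4) with degrees at most $\Delta$ and a proper offset. Suppose that $s$ is identifiable, in the sense that the vectors $s(F)$ of viable graphs $F$ span $\mathbb R^d$. Then $\psi_n(\theta)=n\phi(\theta)+O(\log n)$ for every $\theta$.*

*For Lebesgue-almost every $\theta$, the function $\phi$ is twice continuously differentiable near $\theta$, the matrix $\Sigma=\nabla^2\phi(\theta)$ is positive definite, and the following hold under $\mathbb P_{n,\theta}$.*

*(a) $n^{-1/2}\,[s(Y_n)-n\nabla\phi(\theta)]\xrightarrow{\mathrm d}N(0,\Sigma)$.*

*(b) The maximum likelihood estimator $\hat\theta_n$ exists with probability tending to 1, and $\sqrt n\,(\hat\theta_n-\theta)\xrightarrow{\mathrm d}N(0,\Sigma^{-1})$.*

*(c) For any prior with a bounded density that is positive and continuous at $\theta$, the total variation distance between the posterior and $N(\hat\theta_n,\Sigma^{-1}/n)$ tends to 0 in probability.* □

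The theorem has no weak dependence condition, and it does not require the maximiser defining $\phi$ to be unique or non-degenerate.

As an example, take the Markov model of Frank and Strauss (1986) with edges, triangles and $k$-stars, $2\le k\le\Delta$, under a degree bound $\Delta\ge2$ and the offset $h_3$. Stars and triangles are viable, so $s$ is identifiable. The expected number of triangles is of order $n$ at every parameter value, and (a)–(c) hold at almost every one.

## 5. Discussion

Within sparse models of finite range, a tree of neighborhoods is unavoidable, and the neighborhoods must be small unless edges freeze. A researcher whose data contain many cycles longer than $2r+1$ must therefore increase the range, accept freezing, or leave the class, for example by introducing latent neighborhoods.

Some limitations remain. Freezing concerns single edges and does not by itself imply that the statistics fail to concentrate. We have not described the interior of the large neighborhoods of frozen models. Theorem 4 is silent on an exceptional null set of parameters, and Theorems 2(b), 3 and 4 require bounded degrees. Directed edges and covariates are not treated.

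## A. Proofs

### A.1. Gluings

We first justify the description of branches. Take a breadth-first tree of $B_r(y,i)$. Label each node other than $i$ by the socket containing the first edge of its tree path. An edge between nodes with different labels would close a short cycle through two sockets of $i$, which is impossible. The labels therefore define the branches.

We will also use that $B_{2r+1}(y,i)$ determines whether each neighborhood at $i$ is small and, if so, which piece it is. Indeed, this ball determines the colored graph $y^\circ$ up to distance $r+1$ from the plugs of $i$.

Let $X$ be a non-negative integer solution of (3) with $\sum_tN_t=n$. Assign types to the nodes in accordance with $N$, give each node its colored sockets, and take $M_b$ disjoint copies of each piece $b$. A *gluing* is a color-preserving bijection between sockets and plugs.

Represent a gluing by a graph $\Gamma$ on the nodes and plugs. The edges of the pieces have length 1, and a *link* of length 0 joins each plug to the node of its socket. A *crossing* is a cycle of $\Gamma$ that contains a link. The gluing is *admissible* if every crossing is longer than $2r+1$. Let $p(X)$ be the fraction of gluings that are admissible.

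**Lemma 1.** *Contracting the links of an admissible gluing gives a simple graph with the assigned types and inventory $X$. Every such graph arises from the same positive number of admissible gluings. The number of graphs with inventory $X$ is*

$$
W(X)=p(X)\,\frac{n!}{\prod_tN_t!}\ \prod_c\frac{(a_cN_{t(c)})!}{(a_c!)^{N_{t(c)}}}\ \prod_b\frac1{M_b!\,\operatorname{aut}(b)^{M_b}}. \tag{8}
$$

*Proof.* The gluing that reassembles a graph $y$ from $y^\circ$ is admissible. To see this, note that a short crossing through node $i$ would project to a closed walk in $B_r(y,i)$ that starts and ends in different sockets. But each excursion from $i$ stays in one branch, and each intermediate visit to $i$ passes through a single plug. So the first and last sockets coincide.

Now take any admissible gluing, with contraction $y$. A loop, double edge or short cycle of $y$ lifts to a cycle of $\Gamma$ of the same length, which must lie in one piece. Conversely, a short cycle of a piece has its plugs at distinct nodes, since otherwise there would be a short crossing. Thus $y$ is simple and its short cycles are those of the pieces. It follows that $y^\circ$ is the union of the pieces, except possibly for the colors.

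To check types and colors, unfold the gluing from a node $i$. Attach a fresh copy of the linked piece at each socket of $i$, do the same at the remaining sockets of each new node, and continue. The resulting tree of pieces maps to $y$, bijectively on the edges at each node. A closed walk of length at most $2r+1$ in $y$ decomposes into short cycles and backtracks, so it lifts to a closed walk. The map is therefore an isomorphism on balls of radius $r$.

Each link of the unfolding separates an inner side, containing its piece, from an outer side. These sides satisfy two recursions:

- the inner side is the piece with the outer sides of its other plugs attached;
- the outer side is the union of the inner sides of the other sockets of the node.

The assigned colors $(\beta,\omega)$ satisfy the same recursions up to depth $r$. For the second recursion this is the definition of a color. For the first, it follows by unfolding a graph in which the piece occurs.

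An inner side up to depth $j$ involves outer sides only up to depth $j-1$. Induction on $j\le r$ therefore shows that both sides of every link agree with its assigned color up to depth $j$. Hence $y$ has the assigned types and colors.

Finally, a gluing that yields a given $y$ is specified by a colored isomorphism from the copies of the pieces to $y^\circ$, together with a color-preserving labelling of the sockets at each node. There are $\prod_bM_b!\operatorname{aut}(b)^{M_b}\prod_c(a_c!)^{N_{t(c)}}$ choices. There are $\prod_c(a_cN_{t(c)})!$ gluings in all, which gives (8). □

Consequently, if $\mathbb P_n(y)$ depends only on $X(y)$, then given the inventory and the types of the nodes, $Y_n$ can be generated from a uniform admissible gluing. This is the only consequence of finite range used in the proof of Theorem 1.

A *switch* exchanges the plugs of two links of the same color.

**Lemma 2.** *Switching two links at distance more than $2r+1$ preserves admissibility.*

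*Proof.* Let $(i,p),(i',p')$ become $(i,p'),(i',p)$. A new short crossing uses at least one new link, and removing the new links from it leaves one or two paths of the old $\Gamma$. By the distance assumption, no such path joins $\{i,p\}$ to $\{i',p'\}$. So one of them joins $i$ to $p$. With the old link it forms a short crossing, a contradiction. □

**Lemma 3.** *Let $X_n$ be integer solutions of (3) on $n$ nodes. Suppose that $X_n$ consists of counts on a fixed finite set of types and pieces, which after division by $n$ converge to a strictly positive vector $z$, and of a fixed finite collection $\rho$ of other types and pieces. Then*

$$p(X_n)\to p_\rho\, e^{-\lambda(z)},$$

*where $\lambda$ is finite and continuous and $p_\rho$ depends only on $\rho$. If $\rho$ is empty then $p_\rho=1$, and if $p_\rho=0$ then $p(X_n)=0$.*

*Proof.* Colors belonging to the types in $\rho$ occur only within $\rho$. Glue them first, and let $p_\rho$ be the probability that no short crossing results. Condition on such an outcome.

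Each remaining color has order $n$ links. Any $j$ specified compatible links are present with probability $(1+o(1))\prod(na_cz_{t(c)})^{-1}$, where the product runs over these links.

Regard $\rho$ as one point, and regard every other node and piece as a point. Consider a connected set of $j$ links that contains a cycle. If it touches $\rho$ or spans fewer than $j$ points, it can be placed in $O(n^{j-1})$ ways, so its expected count is $O(1/n)$.

A short crossing has at most $4r+2$ links. Hence, with probability tending to 1, admissibility fails exactly when there is a *ring*: a cycle of links through distinct nodes and pieces outside $\rho$, whose distances within the pieces sum to at most $2r+1$.

There are finitely many shapes of rings, and a ring has as many points as links. The expected number of rings therefore converges to a rational function $\lambda(z)$ with positive denominator. Two distinct rings that share a point span fewer points than links, so overlapping rings contribute $O(1/n)$ to each factorial moment. The $k$th factorial moment thus converges to $\lambda(z)^k$, and the number of rings is asymptotically Poisson. □

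### A.2. Proofs for Section 2

The number of edges touching a node set $S$ is at most $D|S|+\sum_i\deg(i)1\{\deg(i)>D\}$. Iterating this bound and using (1) gives the following fact.

**(S)** *For all $R$ and $\eta>0$ there is $\eta'>0$ with this property: for large $n$, any random node set of expected size at most $\eta'n$ has, in expectation, at most $\eta n$ nodes and edges within distance $R$.*

Applying (S) to the nodes of large degree shows that the size of the $R$-ball at a uniform node is tight.

*Proof of Theorem 1.* Condition on the inventory and the types. Draw a uniform admissible gluing and two independent uniform roots.

Reveal the links one at a time, with the edges of all pieces regarded as known. At each step, a fixed rule selects a socket or plug whose partner is unrevealed and which is within distance $R$ of a root in the revealed structure. Stop when there is none.

Before revealing the partner, *propose* one uniformly from all plugs or sockets, respectively, of the same color. Switch to the proposed partner if its link is unrevealed and the result is admissible. Otherwise leave the gluing unchanged.

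Given the revealed links, the gluing is uniform among the admissible gluings that contain them, and the step just described is a symmetric transition on that set. So after every step the gluing and the roots have their original joint distribution.

Put $L=2R+2r+2$, and call a proposal *remote* if its current distance from both roots exceeds $L$. Remote proposals are unrevealed, and by Lemma 2 they are accepted. Let $K$ be the number of links within distance $L$ of the roots. Let $I$ be the smallest total number of links of any color that occurs within distance $R$ of the roots. At any given step, a non-remote proposal has probability at most $\mathbb E\min(1,K/I)$.

The variable $K$ is tight. We claim that $I\to\infty$ in probability. By tightness of types, for each fixed $k$ the expected number of nodes whose type occurs at most $k$ times is $o(n)$. By (S), the roots are further than $R$ from these nodes with probability tending to 1, which proves the claim.

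The probability of more than $k$ steps is at most $\mathbb P(K>k)$. Hence, with probability tending to 1, the roots are distinct and all proposals are remote.

A remote socket belongs to an unexplored node. The plugs within distance $R$ of a remote plug, in its piece, are distinct from and non-adjacent to all explored plugs, so they behave as a fresh copy. The exploration therefore produces the $R$-balls of two conditionally independent copies of $\mathsf T(X)$, driven by the same proposals.

For a fixed rooted graph $F$, write $U=U_R(Y_n)(F)$ and $T=T_R(X(Y_n))(F)$. The coupling gives $\mathbb EU^2=\mathbb ET^2+o(1)$ and $\mathbb E(UT)=\mathbb ET^2+o(1)$. Thus $\mathbb E(U-T)^2\to0$. Tightness of balls turns this into convergence in total variation. □

*Proof of Theorem 2.* Fix $\ell>2r+1$. Let $V_k(y)$ count the edges that lie on a cycle of length $\ell$ and on at most $k$ short cycles.

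*Step 1: non-closing edges.* Every cycle of $\mathsf T(X)$ lies in a 2-connected piece, whose edges are all closing. Theorem 1 with $R=\ell$, together with (S), gives $\mathbb EV_0=o(n)$ in case (a).

For case (b), condition on the inventory and the types. Consider a color with $I$ links, of which $J$ lie on a crossing of length at most $\ell$. At most $K=K(\Delta,\ell)$ links are within distance $\ell$ of any given link.

Switch one of the $J$ links with a link of the same color at distance more than $\ell$. The result is admissible, and the remainder of the crossing now puts the two sockets within distance $\ell$ of each other. This map on triples (gluing, first socket, second socket) is injective, so

$$(I-K)\,\mathbb EJ\le IK.$$

Since also $J\le I$, we obtain $\mathbb EJ\le2K$. An edge counted by $V_0$ is a neighborhood by itself, so its links lie on a crossing of length $\ell$. Summing over the finitely many colors gives $\mathbb EV_0=O(1)$.

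*Step 2: removing short cycles.* Call an edge $e$ *tame* if every node within distance $2r$ of $e$ has degree at most $D$ and meets no $\epsilon$-frozen edge. Let $V^*$ count the other edges.

Suppose that a tame edge $e$ lies on a cycle $C$ of length $\ell$ and on exactly $k\ge1$ short cycles. A short cycle through $e$ cannot be contained in $C$, so it has an edge $e'\notin C$. In $y-e'$, the edge $e$ is counted by $V_{k-1}$. By tameness, $\mathbb P_n(y)\le\epsilon^{-1}\mathbb P_n(y-e')$.

Both ends of $e'$ are within distance $2r$ of $e$ in $y-e'$. The map $(y,e)\mapsto(y-e',e)$ is therefore at most $C_D$-to-one, for a constant $C_D$ depending only on $D$ and $r$. Summing over $y$,

$$
\mathbb EV_k\le\mathbb EV^*+(1+C_D/\epsilon)\,\mathbb EV_{k-1}. \tag{9}
$$

In case (a), conditions (1), (2) and (S) make $\limsup\mathbb EV^*/n$ arbitrarily small for large $D$ and small $\epsilon$. Induction gives $\mathbb EV_k=o(n)$ for each $k$. A tame edge lies on at most $k(D)$ short cycles for some constant $k(D)$. So the expected number of edges on $\ell$-cycles is at most $\mathbb EV^*+\mathbb EV_{k(D)}$, and is therefore $o(n)$.

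In case (b), all edges are tame with $D=\Delta$ and $\epsilon=1/\Lambda$. The same argument gives a constant bound.

*Step 3: large neighborhoods.* Call a cycle *medium* if its length is between $2r+2$ and $4r+1$. We claim that if no medium cycle meets $B_r(y,i)$, then every neighborhood $A$ at $i$ is small.

Let $e$ be an edge of $A$ on no medium cycle. Suppose that $e$ lies on a short cycle $C$, and that a short cycle $C'$ shares an edge with $C$. Then $C\cup C'$ is 2-connected and has at most $4r+1$ edges. Every edge of $C'$ lies with $e$ on a cycle of this union, and that cycle must be short. The edges of $A$ are connected by chains of short cycles, so $e$ shares a short cycle with every other edge of $A$.

Applying this to an edge at $i$ shows that all edges of $A$ lie in $B_r(y,i)$. It then applies to every edge of $A$, so $A$ has diameter at most $r$. By admissibility, the plugs of $A$ sit at distinct nodes.

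A shortest long cycle of $A$ would now have length $\ell'\ge4r+2$. Since the diameter is at most $r$, some path would split it into two shorter cycles of total length at least $\ell'+2$. One of these would be long, a contradiction. This proves the claim.

The theorem follows from Steps 2 and 3, using (S) in case (a) and the degree bound in case (b). □

*Proof of Theorem 3.* Assume (i) with range $r$. By Theorems 1 and 2, we can choose graphs $y_n$ that have $o(n)$ plugs in large neighborhoods and for which, for every $R$, $T_R(X(y_n))$ converges to the $R$-ball distribution of $\mu$. Along a subsequence, the normalised counts of types and small pieces converge to some $z\in\mathcal P_r$. The transition probabilities from colors of positive mass under $z$ converge, and $\mathsf T(z)$ uses only these colors. Hence $\mathsf T(z)$ has distribution $\mu$.

Let $(G,o)$ be in the support of $\mu$, and let $e$ lie on a cycle of $G$, which is necessarily short. Take $R$ so large that $B_R(G,o)$ contains this cycle. A positive fraction of the nodes $i$ of $Y_n$ have this ball. By (2) and the degree bound, for small $\epsilon$ a positive expected fraction have this ball with no $\epsilon$-frozen edge in it.

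Deleting the copy of $e$ is a boundedly-many-to-one map on pairs $(y,i)$, and it multiplies probabilities by at least $\epsilon$. Thus $B_R(G-e,o)$ has positive probability under $\mu$. This holds for all large $R$, which proves (ii).

Now assume (ii). The non-negative solutions of (3) that vanish wherever $z$ does form a cone generated by finitely many integer vectors $g_j$. Write $z=\sum_j\alpha_jg_j$ with $\alpha_j\ge0$. For each integer $q$, the vector $\sum_j\lfloor q\alpha_j\rfloor g_j$ has $n=q-O(1)$ nodes and is within $O(1)$ of $nz$. By Lemmas 1 and 3, it is the inventory of a graph when $q$ is large.

For these $n$, on the graphs whose types and pieces all have positive mass under $z$, define

$$
\mathbb P_n(y)\propto\exp\big(-\|X(y)-nz\|_1\big)\big/\,W(X(y)).
$$

This distribution has range $2r+1$, and $X(Y_n)-nz$ is tight. It depends only on $X(y)$, so the proof of Theorem 1 shows that its local limit is $\mu$.

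It remains to verify (2) for range $2r+1$. For all but $o(n)$ edges $e$ in expectation, the ball of radius $4r+4$ at an end of $e$ has positive $\mu$-probability. If such an edge lies on a cycle of length at most $4r+3$, that cycle is short. Closure of the support then shows that $y-e$ again has only types and pieces of positive mass under $z$.

The vector $X(y-e)-X(y)$ is bounded. Moreover,

$$\kappa(X)=\sum_b(|b|-1)M_b$$

is unchanged, because the neighborhood $A$ of $e$ is replaced by the blocks of the connected graph $A-e$.

By (8) and Lemma 3, when $X/n$ is near $z$, a bounded change from $X$ to $X'$ with the same $n$ and the same support multiplies $W$ by a factor of order $n^{\kappa(X')-\kappa(X)}$. So $\mathbb P_n(y-e)/\mathbb P_n(y)$ is bounded below for the edges in question, and (2) holds. □

### A.3. Proofs for Section 3

*Proof of Proposition 1.* Cells containing $i$ lie in $B_r(y,i)$. Hence $h_m(y)=\sum_i\sum_{A\ni i}(1-1/|A|)$, with $A$ running over maximal cells, is a local statistic.

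Assign each maximal cell of $y-e$ to a maximal cell $A'$ of $y$ that contains it. The cells $A$ assigned to $A'$ are blocks of the graph induced by $y-e$ on $A'$, so their values of $|A|-1$ sum to at most $|A'|-1$. Thus $h_m(y)\ge h_m(y-e)$. If $e$ is not closing, no cell with three or more nodes contains both of its ends, and the difference is exactly 1.

For a connected graph $F$, the number $\operatorname{ex}(F)$ is the cycle rank of the incidence graph of nodes and maximal cells. If this incidence graph is a tree, each cycle of $F$ lies in one cell, and so does each block. Conversely, if all blocks have at most $m$ nodes, they are the maximal cells and the incidence graph is a tree. □

*Proof of Proposition 2.* Place $F$ on a fixed node set $S$. Let $E_j$ be the event that this copy is present and exactly $j$ other edges touch $S$, so that $j\le\Delta|S|$. Let $C$ denote constants that are uniform over bounded sets of $\theta$.

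Delete one of the $j$ other edges. If it is closing, the old probability is at most $C$ times the new one, and there are $O(1)$ ways to restore the edge. Otherwise the factor is $C/n$ and there are $O(n)$ ways. Hence $\mathbb P(E_j)\le C\,\mathbb P(E_{j-1})$. Moreover,

$$
\mathbb P(E_0)=n^{-h(F)}\,e^{\langle\theta,s(F)\rangle}\,\mathbb P(\text{all nodes of }S\text{ are isolated}). \tag{10}
$$

The expected number of copies of $F$ is therefore at most $Cn^{1-\operatorname{ex}(F)}$. This gives both upper bounds, because $\operatorname{ex}(F)$ is an integer.

Taking $F$ to be a single node gives $1\le C\,\mathbb P(\text{node 1 is isolated})$. So with probability bounded away from 0, a fixed positive fraction of the nodes is isolated. Summing (10) over $S$ gives the lower bound for viable $F$. □

### A.4. Proofs for Section 4

We use two published results. The volumes of the members of a globally subanalytic family of bounded sets are given by a polynomial in globally subanalytic functions of the parameter and their logarithms (Comte et al., 2000). They are therefore definable in the structure $\mathbb R_{\mathrm{an,exp}}$, which is o-minimal (van den Dries and Miller, 1994).

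We also use the following standard consequences of o-minimality (van den Dries, 1998). Suprema and derivatives of definable functions are definable. Definable functions are $C^2$ on the cells of a finite decomposition, and definable sets have null boundaries. The members of a definable family of functions of one variable are monotone on a uniformly bounded number of intervals.

**Lemma 4.** *Let $Q\subset\mathbb R^k$ be a closed cube and let $f_\theta(z)=H(z)+\langle\theta,s(z)\rangle$, with $H$ analytic near $Q$ and $s$ affine. Put*

$$
\phi_Q(\theta)=\max_Qf_\theta,\qquad J_n(\theta)=\int_Qe^{n[f_\theta(z)-\phi_Q(\theta)]}\,\mathrm dz .
$$

*For almost every $\theta$, we have $J_n(\theta_n)/J_n(\theta)\to1$ whenever $\theta_n-\theta=O(n^{-1/2})$.*

*Proof.* Restrict $\theta$ to a bounded box $B$. Let $V(\theta,\epsilon)$ be the volume of $\{z\in Q:f_\theta(z)\ge\phi_Q(\theta)-\epsilon\}$. This function is definable. The functions $f_\theta$ are uniformly Lipschitz, so $c\,\epsilon^k\le V\le\operatorname{vol}(Q)$ for some $c>0$ and all $0<\epsilon<1/2$. Hence

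$$g(\theta,\epsilon)=\frac{\log V(\theta,\epsilon)}{\log(1/\epsilon)}$$

is bounded and definable on $B\times(0,1/2)$. Uniform piecewise monotonicity gives $\int_B|\partial g/\partial\theta_j|\,\mathrm d\theta\le C$ for all $\epsilon$ and $j$.

By cell decomposition, $g$ is $C^1$ for $\theta$ in an open definable set of full measure and $0<\epsilon<\epsilon_0(\theta)$, where $\epsilon_0$ is positive, continuous and definable. By monotonicity, $|\partial g/\partial\theta_j|$ has a limit in $[0,\infty]$ as $\epsilon\downarrow0$. By Fatou's lemma, this limit is finite for almost every $\theta$.

Thus $\sup_{0<\epsilon\le\epsilon_0(\theta)/2}\|\nabla_\theta g\|$ is finite almost everywhere. Being definable, it is bounded near almost every $\theta$. For such $\theta$ there is $\epsilon_1>0$ for which

$$
\sup_{n^{-2}\le\epsilon\le\epsilon_1}\left|\log\frac{V(\theta_n,\epsilon)}{V(\theta,\epsilon)}\right|=O\big(n^{-1/2}\log n\big).
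$$

Now $J_n(\theta)=\int_0^\infty ne^{-n\epsilon}V(\theta,\epsilon)\,\mathrm d\epsilon$, which is at least of order $n^{-k}$. The range $\epsilon>\epsilon_1$ contributes an exponentially small amount. The range $\epsilon<n^{-2}$ contributes a fraction $O(1/n)$, because $V$ increases in $\epsilon$. The same holds at $\theta_n$, and the lemma follows. □

*Proof of Theorem 4.* Write $f_\theta=H+\langle\theta,s\rangle$, and identify the affine hull of $\mathcal Q$ with $\mathbb R^k$.

*Step 1: the offset cancels on $\mathcal Q$.* For any graph $y$, the edges of a spanning forest of $y^\circ$ form no short cycle in $y$. Adding these edges first and using (5) gives $h(y)\ge\kappa(X(y))$. Equality holds for viable graphs, whose neighborhoods are their blocks.

A disjoint union of viable graphs that exhibits every common type and piece gives a point of $\mathcal Q$ with all common coordinates positive, at which $h=\kappa$. So the relative interior $\mathcal O$ of $\mathcal Q$ consists of the points with all common coordinates positive.

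By Lemmas 1 and 3, every rational point of $\mathcal O$ is proportional to the inventory of a graph. The linear function $h-\kappa$ is therefore non-negative on $\mathcal Q$ and vanishes at a point of $\mathcal O$. It follows that $h=\kappa$ on the affine hull of $\mathcal Q$.

*Step 2: all maximisers of $f_\theta$ lie in $\mathcal O$.* Let $z\in\mathcal Q\setminus\mathcal O$, and call a node or neighborhood *null* if its coordinate in $z$ is zero. Take a connected viable graph $F$ with a null element.

By (3), all neighborhoods at a null node are null. The null elements induce a non-empty forest in the incidence tree of nodes and blocks of $F$. Its number of components is

$$
\nu=\#\{\text{null neighborhoods}\}-\sum_{\text{null nodes }i}(k_{t_i}-1)\ \ge1,
$$

where $t_i$ is the type of $i$. Put $z_\epsilon=(1-\epsilon)z+\epsilon X(F)/v(F)$. By (7),

$$
f_\theta(z_\epsilon)-f_\theta(z)=\frac{\nu}{v(F)}\,\epsilon\log(1/\epsilon)+O(\epsilon),
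$$

which is positive for small $\epsilon$.

*Step 3: reduction to integrals.* Let $\rho$ denote the part of the inventory that is not common. A node whose $(2r+1)$-ball is viable has a common type and only common pieces. By Proposition 2, $\rho$ is therefore tight, uniformly over bounded sets of $\theta$. Write $e^{\psi_n(\theta)}=\sum_\rho\Xi_{n,\rho}(\theta)$ accordingly.

Fix $\rho$, and consider those $n$ for which $\Xi_{n,\rho}\ne0$. The common counts solve linear equations with integer coefficients. They can be written as $nz+\xi_\rho$, where $\xi_\rho$ is fixed and $z$ runs through a translate of $n^{-1}\mathbb L$, for a lattice $\mathbb L$ of full rank in $\mathbb R^k$.

By (8), Lemma 3, Step 1 and Stirling's formula, the total weight of the graphs with these counts is

$$
(1+o(1))\,n^{\gamma_\rho}\,a_\rho(z,\theta)\,e^{nf_\theta(z)}, \tag{11}
$$

uniformly on compact subsets of $\mathcal O\times\mathbb R^d$. Here $\gamma_\rho$ is a constant and $a_\rho$ is positive and continuous. Since $p\le1$, the weight is everywhere at most $e^{nf_\theta(z')+o(n)}$, where $z'$ is the point of $\mathcal Q$ nearest to $z$.

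Fix $\theta$ and $\eta>0$. The maximisers of $f_\theta$ form a compact subset of $\mathcal O$ on which $\nabla f_\theta=0$. Cover an open set containing them by closed dyadic cubes $Q_1,\dots,Q_l\subset\mathcal O$ with disjoint interiors and centres $z_j$. Choose the cubes so that on each of them $\|\nabla f_\theta\|\le\eta$ and $a_\rho(\cdot,\theta)$ varies by a factor of at most $1+\eta$.

Let $\theta_n\to\theta$. Lattice points outside the union of the cubes, or near its boundary, contribute an exponentially small fraction. Inside it, $nf_{\theta_n}$ varies by $O(\eta)+o(1)$ over a lattice cell. Therefore

$$
\Xi_{n,\rho}(\theta_n)=\big(1+O(\eta)+o(1)\big)\,\frac{n^{\gamma_\rho+k}}{\det\mathbb L}\sum_{j=1}^la_\rho(z_j,\theta)\int_{Q_j}e^{nf_{\theta_n}(z)}\,\mathrm dz. \tag{12}
$$

With $\theta_n=\theta$, this and the tightness of $\rho$ give $\psi_n(\theta)=n\phi(\theta)+O(\log n)$.

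*Step 4: almost every parameter.* For all dyadic cubes $Q,Q'\subset\mathcal O$, discard the exceptional set of Lemma 4, the points near which $\phi_Q$ is not $C^2$, and the boundary of $\{\phi_Q=\phi_{Q'}\}$. This is a countable union of null sets.

At a remaining $\theta$, we have $\phi=\max_j\phi_{Q_j}$ nearby. Each cube with $\phi_{Q_j}(\theta)=\phi(\theta)$ satisfies $\phi_{Q_j}=\phi$ near $\theta$, so $\phi$ is $C^2$ there. The other cubes are exponentially negligible in (12).

Put $\theta_n=\theta+u/\sqrt n$. Apply Lemma 4 in (12) and let $\eta\downarrow0$, to obtain

$$
\frac{\Xi_{n,\rho}(\theta_n)}{\Xi_{n,\rho}(\theta)}=(1+o(1))\,e^{n[\phi(\theta_n)-\phi(\theta)]}.
$$

Since $\rho$ is tight under both parameters, the same holds for the sums over $\rho$. Hence, for every $u$,

$$
\psi_n(\theta+u/\sqrt n)-\psi_n(\theta)=\sqrt n\,\langle u,\nabla\phi(\theta)\rangle+\tfrac12u^\top\Sigma u+o(1). \tag{13}
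$$

This is convergence of the moment generating function of $S_n=n^{-1/2}[s(Y_n)-n\nabla\phi(\theta)]$, and it proves (a).

*Step 5: inference.* Let $z^*$ maximise $f_\theta$, so that $s(z^*)=\nabla\phi(\theta)$. The set $s(\mathcal Q)$ contains 0 and spans $\mathbb R^d$. For $u\neq0$ there is thus a direction $\zeta$ within $\mathcal Q$ with $\langle u,s(\zeta)\rangle=1$. Since $z^*\in\mathcal O$, for some $C>0$ and all small $\epsilon$,

$$
\phi(\theta+\delta u)\ge f_{\theta+\delta u}(z^*+\epsilon\zeta)\ge\phi(\theta)+\delta\langle u,\nabla\phi(\theta)\rangle+\delta\epsilon-C\epsilon^2 .
$$

Taking $\epsilon=\delta/(2C)$ shows that $u^\top\Sigma u>0$.

By (13), the log likelihood ratio of $\theta+u/\sqrt n$ to $\theta$ is $\langle u,S_n\rangle-\frac12u^\top\Sigma u+o(1)$. It is concave in $u$, so the remainder, which is deterministic, vanishes uniformly on compact sets. With probability tending to 1 its maximiser exists, and it equals $\Sigma^{-1}S_n+o_{\mathrm p}(1)$. This proves (b).

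For $S_n$ in a compact set and large $n$, concavity also bounds the likelihood ratio by $C'e^{-c'\|u\|}$ for constants $C',c'>0$. Dominated convergence of the posterior density of $u$ proves (c). □
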